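# Estimating the Optimum from a Vanishing Prefix in the Random Arrival Order Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-augmented algorithms for online bipartite matching use a short prefix of a random arrival sequence to test a prediction. We show that such a prefix reveals the optimum itself, with no prediction at all. For every $\varepsilon>0$ and every bipartite graph, a random $\varepsilon$-fraction of the online vertices determines the maximum matching size $n^*$ up to $\varepsilon n^*+O_\varepsilon(1)$. It also yields a rule by which each later vertex keeps $O_\varepsilon(1)$ edges, such that the kept edges contain a near-optimal matching. Both results follow from a theorem about $n$ items and $n$ agents with arbitrary valuations in $[0,1]$: the optimum of the configuration LP can be estimated within $o(n)$ from $o(n)$ arrivals. No large capacities, bounded degrees or repeated types are needed. For the integral optimum under arbitrary valuations, we show that such an estimate is impossible.

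## 1 Introduction

In online bipartite matching, the offline vertices are known from the start and the online vertices reveal their neighborhoods one at a time. When the order is random, the first arrivals are a sample of the input. Choo et al. [9] used this sample to decide whether to trust a prediction. Burathep, Erlebach and Moses [8] extended their method to graphs whose maximum matching size $n^*$ is unknown, by bounding $n^*$ in terms of the prediction and its error.

This raises a more basic question. *Can the benchmark $n^*$ itself be estimated from a vanishing fraction of the arrivals?*

Rescaling the optimum of the sample does not work. Suppose that each online vertex has one neighbor, and that these neighbors are either all distinct or coincide in pairs. The two optima differ by a factor of two, but in both cases almost every vertex of a small sample can be matched. Counting collisions resolves this example. In a general graph, however, the neighborhoods may be large and all different. Whether a dense part can be matched then depends on which offline vertices the unseen arrivals need, and the sample cannot identify those vertices.

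We show that the answer is nevertheless yes, for every graph and far beyond matching. Let $n$ agents have arbitrary valuations in $[0,1]$ for bundles of $n$ items. From an $\varepsilon$-fraction of the agents, we estimate the optimal fractional welfare within $\varepsilon n$. We also construct a rule that reduces each valuation to a constant number of bundles, at a total loss of at most $\varepsilon n$ (Theorem 1). This covers edge-weighted bipartite matching. For unweighted matching the error is relative, however small $n^*$ is compared with $n$ (Theorem 2). The algorithms run in polynomial time for fixed $\varepsilon$, but their constants are enormous.

Sections 1.1–1.3 give the definitions and discuss earlier work. Section 2 contains the algorithm, its analysis and the impossibility result. Section 3 lists open questions.

### 1.1 Preliminaries

An instance has a known set $U$ of $n$ *items* (offline vertices) and a set $V$ of at most $n$ *agents* (online vertices). Agent $v$ has a valuation $f_v:2^U\to[0,1]$ with $f_v(\emptyset)=0$. An *allocation* $x$ gives each agent a probability distribution $x_v=(x_{vB})_B$ over bundles $B\subseteq U$. Its value and its loads are
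$$\mathrm{val}(x)=\sum_{v,B}f_v(B)x_{vB},\qquad \ell_u(x)=\sum_v\sum_{B\ni u}x_{vB}.$$
It is *feasible* if all loads are at most $1$. The largest feasible value, $\mathrm{OPT}$, is the optimum of the *configuration LP*. If $f_v(\{u\})$ is the weight of the edge $uv$ and all other bundles are worthless, then $\mathrm{OPT}$ is the maximum weight of a matching.

A *$p$-sample* contains each agent independently with probability $p$, its *rate*. In the random arrival order model, the first $\mathrm{Bin}(|V|,p)$ arrivals form a $p$-sample. A $p$-sample can be split into independent samples of any rates $p_1,\dots,p_T$ with sum at most $p$. To do so, give each sampled agent the nonempty membership pattern $J$ with probability $p^{-1}\prod_{i\in J}p_i\prod_{i\notin J}(1-p_i)$.

Each agent receives a private sequence of independent uniform random numbers. The first is its *name*, and each of the others is used for one random choice. A *rule* is a function, computed from the samples drawn so far, that can be applied to any one agent's valuation and random numbers. A rule thus defines an object for every agent, although the algorithm sees this object only for sampled agents. In analyzing a step, we condition on all randomness used before it.

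A *list rule* $H$ gives each agent a list of bundles that includes $\emptyset$. We write $\mathrm{OPT}(H)$ for the optimum over allocations supported on these lists. The *support* of an agent is the union of its listed bundles, and $\deg_H(u)$ is the number of supports containing $u$. The rule is *$K$-sparse* if all lists have at most $K$ bundles and
$$\sum_u\deg_H(u)^2\le Kn.$$

A procedure has *cost* $\zeta$ if its sampling rates are fixed in advance and sum to at most $\zeta$, and its guarantee fails with probability at most $\zeta$ once $n$ exceeds a threshold depending only on its parameters. All norms are Euclidean, and $t_+=\max\{t,0\}$. Appendix A collects the notation.

### 1.2 Related Work

#### 1.2.1 Estimation from Samples

Extrapolating beyond a sample goes back to Good and Toulmin [14]. Support size and $L_1$-distance on a domain of size $n$ can be estimated from $O(n/\log n)$ samples [24, 15]; see also [22]. Counting distinct elements is the case of our problem in which every online vertex has one neighbor.

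In graphs of bounded degree, the matching size is approximately determined by neighborhoods of constant radius [21], and their statistics can be recovered from a random-order stream [20]. For unbounded degrees, Kapralov et al. [16] obtain a constant-factor estimate from uniform edge samples. Bhattacharya et al. [7] achieve additive error $\varepsilon n$ in subquadratic time, using adaptive queries that may touch every vertex. We know of no earlier $(1\pm\varepsilon)$-estimate for arbitrary bipartite graphs from a vanishing fraction of the online vertices.

#### 1.2.2 Matching and Allocation in Random Order

Dual prices can be learned from a prefix when capacities are large relative to individual demands [10, 1]. With unit capacities, no online matching algorithm is better than $0.823$-competitive [19]. Our results show that this obstacle does not apply to estimating the optimum, nor to keeping a constant number of candidates per arrival.

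For random-order edge streams, Bernstein [6] obtained ratio $2/3-\varepsilon$ in near-linear space, and Assadi and Behnezhad [3] went beyond $2/3$. Farhadi, Hajiaghayi and Mahdavi [12] recently reached $1-\varepsilon$ for weighted matching. These results bound the memory of an algorithm that reads the entire stream, with the edges permuted individually. Our estimate uses only the prefix, and all options of an agent arrive together.

Ahmadian, Cohen and Roghani [2] study online vertices that are drawn from a known distribution and each keep a few edges. They prove near-optimality under a spread condition and ask whether it holds for all graphs. Theorem 2 gives a guarantee of this kind for all graphs, up to an additive constant, with a sample in place of the known distribution.

#### 1.2.3 Sources of the Techniques

Lemma 3 is the Frank–Wolfe method [13]. Lemma 4 combines neighborhood counting as in [20] with the bounded linear estimators used for unseen species [22]. The shrinking set in Lemma 5 adapts the container method [17, 5, 23], and building a bounded-degree filter from a prefix is in the spirit of [6]. The reduction in Section 2.6 uses vertex hashing [4] and an analysis of greedy on a sample in the style of [18].

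### 1.3 Comparison with the Result of Burathep et al. [8]

In [8], the *type* of an online vertex is its neighborhood, and the prediction is a histogram $\hat c$ of types. The algorithm estimates the $L_1$-distance between $\hat c$ and the true histogram $c^*$. If the distance is small, it continues with the procedure Mimic, which follows a maximum matching of the predicted graph. When that matching has size $\hat n\ge\alpha n$ for a constant $\alpha>0$, the algorithm is $(1-o(1))$-consistent and nearly as robust as a baseline without predictions.

The analysis uses the bound $n^*\le\hat n+L_1(c^*,\hat c)/2$. This bound can become vacuous if each neighborhood is mispredicted by a single edge. The authors also observe that an additive error linear in $n$ is too coarse when $n^*=o(n)$.

Our estimate of $n^*$ needs no prediction and has relative error. It lets an algorithm measure the ratio that Mimic would actually achieve on the instance. The prediction error can also be measured under any bounded distance between types (Corollary 7).

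## 2 Algorithm and Analysis

The algorithm maintains sparse lists and enlarges them until they contain a near-optimal allocation. On sparse lists, good item prices are determined by neighborhoods of constant radius. We never learn these prices, but we can estimate sums of many quantities that depend on them.

The main task is to use such sums to find bundles that are attractive at the unknown prices. Each agent tries to list many candidates that are disjoint apart from a common *core*. We call these candidates its *window*. We arrange that most full windows contain many attractive bundles. If an agent cannot fill its window, then its attractive bundles can be described with fewer free parts, called *blocks*, and we recurse.

> **Algorithm 1: Estimate-and-Shortlist**
> 1. Give every agent the list $\{\emptyset\}$ and the single core $\emptyset$. Let the blocks be the singletons.
> 2. Run $\mathrm{Extend}_k$ with $k=\lceil10/\varepsilon\rceil$.
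> 3. Use a fresh sample to estimate the optimum on the resulting lists.
>
> **Algorithm 2: $\mathrm{Extend}_j$** (details in Section 2.4)
>
> If $j=0$, add the cores to the lists. Otherwise, repeat the following a constant number of times.
> 1. Define prices on the current lists by Lemma 3.
> 2. Choose windows by Lemma 5 and add them to the lists.
> 3. Form larger families of cores and blocks, and run $\mathrm{Extend}_{j-1}$ with them.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are a constant $C$ and an algorithm with the following property. Given an $\varepsilon$-sample of any instance with $n\ge C$, it outputs a number $\widetilde{\mathrm{OPT}}$ and a list rule $H$ with at most $C$ bundles per agent. With probability at least $1-\varepsilon$,*
$$|\widetilde{\mathrm{OPT}}-\mathrm{OPT}|\le\varepsilon n\qquad\text{and}\qquad \mathrm{OPT}(H)\ge\mathrm{OPT}-\varepsilon n.$$
*For fixed $\varepsilon$, the algorithm and the rule run in polynomial time using value queries.*

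Letting $\varepsilon$ tend to zero slowly enough gives error $o(n)$ from $o(n)$ arrivals.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are constants $p\le\varepsilon$ and $C$ and an algorithm with the following property. Given a $p$-sample of the online vertices of any bipartite graph, it outputs a number $\tilde n$ and a rule that selects at most $C$ edges of each online vertex. With probability at least $1-\varepsilon$, we have $|\tilde n-n^*|\le\varepsilon n^*+C$, and the selected edges of the unsampled vertices contain a matching of size at least $(1-\varepsilon)n^*-C$.*

Sections 2.1–2.4 develop the four lemmas from which Theorem 1 follows in Section 2.5. Until then, fix
$$k=\lceil10/\varepsilon\rceil,\qquad \sigma=(\varepsilon/20)^2.$$
All bundles in these sections have at most $k$ items, and all constants may depend on $k$ and $\sigma$.

### 2.1 Local Prices

We replace the capacity constraints by a penalty:
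$$\Phi(x)=\mathrm{val}(x)-\frac1{2\sigma}\sum_u(\ell_u(x)-1)_+^2 .$$
Let $\Phi^*(H)\in[0,n]$ be the maximum of $\Phi$ over all allocations supported on $H$.

The *price* of $u$ at $x$ is $\pi_u=(\ell_u(x)-1)_+/\sigma$. The gradient of $\Phi$ consists of the *utilities* $g_v(B)=f_v(B)-\pi(B)$, where $\pi(B)=\sum_{u\in B}\pi_u$. We write $g_v(x_v)$ for the expected utility under $x_v$. The penalty of an item is convex in its load and has a $(1/\sigma)$-Lipschitz derivative. Hence
$$\Phi(x)+\langle g,d\rangle-\frac{\|\ell(d)\|^2}{2\sigma}\ \le\ \Phi(x+d)\ \le\ \Phi(x)+\langle g,d\rangle. \tag{1}$$
If $\Phi(x)\ge-n$, then $\sum_u(\ell_u(x)-1)_+^2\le4\sigma n$, and so
$$\|\ell(x)\|\le2\sqrt n,\qquad \sum_u(\ell_u(x)-1)_+\le\varepsilon n/10. \tag{2}$$

Fix a list rule, a nonempty *root* $R\subseteq U$ and a set $F$ of agents. Put $R_0=R$, and obtain $R_i$ from $R_{i-1}$ by adding all supports of agents in $F$ that meet $R_{i-1}$. The *$r$-ball of $R$ in $F$* consists of the agents in $F$ whose supports meet $R_{r-1}$. Its *interior* is $R_{r-1}$. When $F$ is not mentioned, $F=V$.

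**Lemma 3.** *For all $K$ and $\xi>0$ there is an $r$ such that every $K$-sparse $H$ supports an allocation $x$ with the following properties.*

1. *If $z_v$ is the largest utility on the list of $v$, then $\sum_v(z_v-g_v(x_v))\le\xi n$. In particular, $\Phi(x)\ge\Phi^*(H)-\xi n$.*
2. *The price of an item $u$, and $x_v$ for all agents whose supports contain $u$, can be computed from the $r$-ball of any root containing $u$.*

*Proof.* Let $x^0$ give everyone $\emptyset$. Let $b^t$ give each agent a best listed bundle at the prices of $x^t$, with ties broken by a fixed order. For a constant $\gamma\in(0,1)$, put $x^{t+1}=(1-\gamma)x^t+\gamma b^t$.

Let $G_t$ be the sum in part 1 at $x^t$, and let $h_t=\Phi^*(H)-\Phi(x^t)$. By (1), $G_t\ge h_t$. Every load lies in $[0,\deg_H(u)]$, so $\|\ell(b^t-x^t)\|^2\le Kn$. Thus (1) gives $h_{t+1}\le(1-\gamma)h_t+\gamma^2Kn/(2\sigma)$, and therefore
$$h_t\le(1-\gamma)^tn+\gamma Kn/(2\sigma).$$
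A step of length $\sqrt\gamma$ towards $b^t$ cannot gain more than $h_t$. By (1) again,
$$G_t\le \frac{h_t}{\sqrt\gamma}+\frac{\sqrt\gamma Kn}{2\sigma}\le\frac{(1-\gamma)^tn}{\sqrt\gamma}+\frac{\sqrt\gamma Kn}{\sigma}.$$
Choose $\gamma$ small and then $r$ large, and take $x=x^r$.

In each iteration, information passes only between an agent and the items in its support. Running the $r$ iterations on the $r$-ball alone therefore gives the correct result at the root. ∎

### 2.2 Estimating Sums of Local Quantities

A *test* of radius $r$ consists of a root and a known function $\tau$ from sets of agents to $[0,1]$. Its *value* is $\tau$ applied to the $r$-ball of the root.

**Lemma 4.** *For all $K,r,h$ and $p,\eta\in(0,1)$ there is a $C$ with the following property. Let $H$ be $K$-sparse. Consider tests of radius $r$, with roots of size at most $h$, divided into $m$ groups. Suppose that each item lies in at most $h$ roots within a group and in at most $L$ roots overall. From a fresh $p$-sample, one can estimate the sum of the values in every group so that the expected total absolute error is at most*
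$$\eta Ln+C\sqrt{mLn}.$$

*Proof.* **Most balls are small.** At most $Kn/d^2$ items have degree above $d$. By Cauchy–Schwarz, at most $kK\sqrt{Kn|A|}$ items share a support with an item of a given set $A$. Apply this bound $r$ times. For a large enough constant $d$, at most $\eta n/2$ items are within $r$ steps of an item of degree above $d$. Hence there is a constant $s$ such that all but $\eta Ln/2$ tests have balls with at most $s$ agents. There are at most $Ln$ tests in total.

**Candidates.** Call a set $F$ of agents a *candidate* for a root if the $r$-ball of that root in $F$ is all of $F$. Let $\mathrm{out}_S(F)$ count the agents in $S\setminus F$ whose supports meet the interior of $F$. By induction over the sets $R_i$, the true ball is the unique candidate with $\mathrm{out}_V(F)=0$.

Suppose that a candidate $F\subseteq S$ has $|F|\le s$ and $\mathrm{out}_S(F)\le d$. Then each interior item lies in at most $s+d$ supports of $S$. At most $rh(kK(s+d))^r$ agents of $S$ can be reached from the root in $r$ steps through such items. So the number of these candidates is at most $P_0(d)$, for a polynomial $P_0$ depending only on the constants. Put $\rho=\sqrt{1-p}$ and choose $\eta'>0$ with $\eta'\sum_{d\ge1}P_0(d)\rho^d\le\eta/2$.

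**An approximate test for zero.** We construct a finitely supported function $\varphi$ such that $\psi(d)=\mathbb E\,\varphi(\mathrm{Bin}(d,p))$ satisfies
$$\psi(0)=1,\qquad|\psi(d)|\le\eta'\rho^d\quad(d\ge1).$$
Since $\psi(d)=(1-p)^d\sum_i\varphi(i)\big(\tfrac p{1-p}\big)^i\binom di$, we can obtain $\psi(d)=\rho^{2d}P(d)$ for any polynomial $P$. Take
$$P(d)=\Big(\prod_{i=1}^{b}\big(1-d/i^2\big)\Big)^{a},\qquad\text{where } 2^{-a}\le\eta'.$$
For every $b$, the product has absolute value at most $\prod_{i\ge1}(1+d/i^2)\le e^{\pi\sqrt d}$. Hence $|P(d)|\rho^d\le\eta'$ for all $d$ above some $d_0$ that does not depend on $b$. As $b\to\infty$, the product tends to $\sin(\pi\sqrt d)/(\pi\sqrt d)$. For large $b$, its absolute value is therefore at most $1/2$ for $d=1,\dots,d_0$. This gives the required $\psi$.

**The estimator and its bias.** Given the sample $S$, estimate a test by
$$\sum_{\substack{F\subseteq S\text{ candidate}\\|F|\le s}}\tau(F)\,p^{-|F|}\,\varphi(\mathrm{out}_S(F)).$$
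The expectation is $\sum_F\tau(F)\psi(\mathrm{out}_V(F))$, taken over all candidates of size at most $s$. The true ball contributes the value of the test if it has at most $s$ agents. The other candidates contribute at most $\eta/2$ in absolute value. The total absolute bias is thus at most $\eta Ln$.

**Variance.** Let $\varphi$ vanish above $d_1$. By the count of candidates, each estimate is bounded by a constant. Adding or removing an agent $v$ changes a term only if the support of $v$ meets the interior of $F$ and the term is nonzero before or after the change. In that case every interior item lies in at most $s+d_1+1$ supports of $S\cup\{v\}$. The root must then contain one of the boundedly many items reachable from $v$ in $r$ steps through such items.

Consequently, for a constant $C$, the change is at most $C$ in each group and at most $CL$ summed over the groups. By the Efron–Stein inequality, the variances of the group estimates sum to at most $C^2Ln$. By Cauchy–Schwarz, their standard deviations sum to at most $C\sqrt{mLn}$. ∎

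### 2.3 Choice of Windows

Let $H$ be $K$-sparse. Let $Y$ be a known set in which every element has a nonempty bundle as its root, and suppose that each item lies in the roots of at most $h$ elements. Put $N=hn$, so that $|Y|,|V|\le N$.

Let $I\subseteq Y$ be a hidden set such that membership of each element is a known function of the $r$-ball of its root. Finally, suppose that a rule gives every agent $v$ a family $\mathcal F_v$ of $j$-element subsets of $Y$. We look for members of $\mathcal F_v$ that lie inside $I$.

**Lemma 5.** *For all positive integers $j$ and $1/\theta$ there is a $\lambda>0$ such that, for all $K,r,h,\zeta$, there are a constant $\Delta$ and a procedure of cost $\zeta$ with the following guarantee. It outputs a graph $\Gamma$ on $Y$ of maximum degree at most $j\Delta/\theta$, and a rule giving each agent a window $W(v)\subseteq\mathcal F_v$ of at most $\Delta$ pairwise disjoint sets, such that:*

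1. *If $w(y)$ counts the agents whose windows cover $y$, then $\|w\|\le2\Delta\sqrt N/\theta$.*
2. *There is a set $E\subseteq Y$ with $|E|\le(2j+1)\theta N$ for which all but $3\theta N$ agents are rich or covered.*

*Here $v$ is* rich *if at least $\lambda\Delta$ members of $W(v)$ lie inside $I$. It is* covered *if every member of $\mathcal F_v$ inside $I\setminus E$ contains an edge of $\Gamma$ or intersects a member of $W(v)$.*

It is essential that $\lambda$ does not depend on $K$ or $r$. This will let each iteration make the same progress while the lists grow.

*Proof.* Put
$$c_1=\theta^2/4,\qquad c_{i+1}=\theta c_i^2/4,\qquad\lambda=c_{j+1}/2.$$
There are at most $T=\lfloor1/c_j\rfloor+1$ rounds. Each uses three fresh samples of rate $p\le\zeta/(3T)$, where $1/p$ is an integer. We take $\Delta$ to be a large multiple of $1/p$ and put $\kappa=p\Delta/\theta$. The procedure maintains a known set $Z$, initially $Y$, which will retain nearly all of $I$.

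**Building the windows.** In each round, draw a sample $S$ and start with an empty multihypergraph $\mathcal K$ on $Y$. An element is *saturated* if its degree in $\mathcal K$ is $\kappa$. A set is *open* if it lies in $Z$, has no saturated element, and shares at most one element with each edge of $\mathcal K$.

Consider all agents in order of their names. Agent $v$ forms $W(v)$ by greedily choosing disjoint open members of $\mathcal F_v$, stopping when it has $\Delta$ of them or none can be added. If $v\in S$, these sets are added to $\mathcal K$. Only sampled agents change $\mathcal K$, so this defines a rule. Moreover, $W(v)$ is determined before we reveal whether $v\in S$.

Let $\Gamma$ join two elements if they lie in a common edge of the final $\mathcal K$. Its degrees are at most $j\kappa\le j\Delta/\theta$.

**Checking the windows.** Call $v$ *full* if $|W(v)|=\Delta$. Let $b(v)$ be the number of members of $W(v)$ inside $I$, and call $v$ *poor* if it is full and $b(v)<\lambda\Delta$. With the second sample, estimate $b(v)$ for all full $v\in S$. Let $P$ be the set of those whose estimate is below $2\lambda\Delta$. If $|P|\le\theta pN$, stop and output the windows and $\Gamma$.

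Otherwise, consider the edges contributed to $\mathcal K$ by $P$, and order the elements of each. For $1\le i\le j$, let $d_i(y)$ count those edges whose $i$-th element is $y$ and whose first $i-1$ elements lie in $I$. With the third sample, compute estimates $\tilde d_i(y)$, where $d_1$ is known exactly. Put
$$Z_i=\{y\in Z:\tilde d_i(y)\ge c_i\kappa\}.$$
Take the largest $i\le j$ with $|Z_i|\ge c_iN$, delete $Z_i$ from $Z$, and begin the next round. If there is no such $i$, or the rounds are exhausted, stop with the current output.

**Good events.** We claim that, for large $\Delta$ and $n$, the following hold in all rounds with probability at least $1-\zeta$.

(a) $|S|\le2pN$.

(b) The number of poor agents in $S$ is at least $p$ times the total number of poor agents, minus $\theta pN$.

(c) The estimates of $b$, and those of each $d_i$, have total error at most $\lambda\theta^2\kappa N$.

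(d) $\|w\|\le2\Delta\sqrt N/\theta$.

It suffices to make each failure probability arbitrarily small. Events (a) and (b) follow from Chebyshev's inequality. For (b), note that $\sum_{v\text{ poor}}(\mathbf 1_{v\in S}-p)$ is a sum of martingale differences with variance at most $pN$.

For (c), each estimated quantity counts how many sets of a disjoint family lie inside $I$. For $d_i(y)$, disjointness holds because two edges through $y$ share no other element. Each such set is a test whose root is the union of the roots of its elements. Lemma 4 applies with $\max\{h,jk\}$ in place of $h$, with $m\le N$, and with $L=h\kappa$. The expected error is at most $(\eta+C/\sqrt\kappa)\kappa N$. Choose $\eta$ small, then $\Delta$ large, and use Markov's inequality.

For (d), no further window covers $y$ once $\kappa$ sampled agents have covered it. So $w(y)$ is stochastically dominated by the number of Bernoulli($p$) trials needed for $\kappa$ successes. This number has mean $\Delta/\theta$ and variance at most $\kappa/p^2$. Hence
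$$\mathbb E\,\|(w-\Delta/\theta)_+\|^2\le N\kappa/p^2=N\Delta^2/(\theta^2\kappa),$$
and (d) fails with probability at most $1/\kappa$. From now on, assume (a)–(d).

**A round with $|P|>\theta pN$.** For $1\le i\le j+1$, let $e_i$ count the edges contributed by $P$ whose first $i-1$ elements lie in $I$. For $i\le j$ we have
$$e_i=\sum_y d_i(y),\qquad e_{i+1}=\sum_{y\in I}d_i(y).$$
At the two ends, (a) and (c) give
$$e_1=\Delta|P|>4c_1\kappa N,\qquad e_{j+1}\le2\lambda\Delta\cdot2pN+\lambda\theta^2\kappa N\le3c_{j+1}\kappa N.$$
If $|Z_i|<c_iN$, then (c) and $d_i(y)\le\kappa$ imply
$$e_i\le\kappa|Z_i|+c_i\kappa N+\lambda\theta^2\kappa N\le3c_i\kappa N.$$
Thus $|Z_1|\ge c_1N$, so the procedure finds an index $i$. Since this index is the largest possible, $e_{i+1}\le3c_{i+1}\kappa N$. Using (c) once more,
$$c_i\kappa\,|Z_i\cap I|\le4c_{i+1}\kappa N=\theta c_i^2\kappa N.$$
It follows that $|Z_i\cap I|\le\theta c_iN\le\theta|Z_i|$.

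Each such round deletes at least $c_jN$ elements, of which at most a $\theta$-fraction lie in $I$. Hence one of the $T$ rounds has $|P|\le\theta pN$, and at that point $|I\setminus Z|\le\theta N$.

**The last round.** Let $E$ consist of $I\setminus Z$ and the saturated elements. By (a), at most $2pNj\Delta/\kappa=2j\theta N$ elements are saturated, so $|E|\le(2j+1)\theta N$.

A poor agent in $S\setminus P$ has estimation error at least $\lambda\Delta$. By (c), there are at most $\theta pN$ of these. Thus $S$ has at most $2\theta pN$ poor agents, and by (b) there are at most $3\theta N$ poor agents overall. Every other full agent is rich.

Finally, let $v$ be an agent that is not full. A member of $\mathcal F_v$ that lies inside $I\setminus E$ and contains no edge of $\Gamma$ was open at the turn of $v$. The greedy choice was maximal, so this member intersects a member of $W(v)$. Hence $v$ is covered. ∎

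### 2.4 Extending the Lists

Let $\mathcal A$ be a list rule, whose bundles we call *cores*. Let $\mathcal X$ be a known family of nonempty bundles, called *blocks*. The pair $(\mathcal A,\mathcal X)$ is *$D$-sparse* if $\mathcal A$ is $D$-sparse and each item lies in at most $D$ blocks.

The list rule $O_j(\mathcal A,\mathcal X)$ gives an agent every bundle that is a disjoint union of one of its cores and at most $j$ blocks. These lists may be very long.

**Lemma 6.** *For all $j\ge0$, all $D,K$ and all $\eta,\zeta\in(0,1)$, there are a constant $K'$ and a procedure $\mathrm{Extend}_j$ of cost $\zeta$ with the following guarantee. Given a $K$-sparse $H$ and a $D$-sparse pair $(\mathcal A,\mathcal X)$, it returns a $K'$-sparse $H'\supseteq H$ with*
$$\Phi^*(H')\ge\Phi^*\big(H\cup O_j(\mathcal A,\mathcal X)\big)-\eta n.$$

*Proof.* We use induction on $j$. For $j=0$, return $H\cup\mathcal A$. Now let $j\ge1$ and write $O=O_j(\mathcal A,\mathcal X)$.

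**Constants.** Put
$$Q=\lceil8(j+1)/\eta\rceil,\qquad h=D(Q+1),\qquad\omega=\eta/(8h).$$
Choose $\theta$, the reciprocal of an integer, such that
$$3\theta h+2\sqrt{(2j+1)\theta h}\le\omega/2, \tag{3}$$
and take $\lambda$ from Lemma 5. Finally, put
$$\Lambda=4+\frac{2h\sqrt k}{\theta\lambda},\qquad c=\frac{\sigma\eta^2\omega^2}{1536\,\Lambda^2}.$$
None of these constants depends on $K$. We perform $\lfloor1/c\rfloor+1$ iterations and divide the cost $\zeta$ evenly among their random steps. The pair $(\mathcal A,\mathcal X)$ stays fixed, while $H$ denotes the current lists.

**One iteration.** Let $x$ be the allocation of Lemma 3 for $H$ with $\xi=c$. Let $\pi$, $g_v$ and $z_v$ be its prices, utilities and best listed utilities. Define
$$Y=\mathcal X\times\{0,\dots,Q\},\qquad I=\{(X,i):\pi(X)\le i/Q\},$$
where $(X,i)$ has root $X$. By Lemma 3, these sets meet the assumptions of Section 2.3.

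Each agent $v$ independently picks a uniformly random core $A$ from its cores and a uniformly random level $s\in\{0,\dots,Q\}$. Its family $\mathcal F_v$ consists of all sets $\{(X_1,i_1),\dots,(X_j,i_j)\}$ for which $A,X_1,\dots,X_j$ are disjoint, their union $B$ has at most $k$ items, and $Qf_v(B)-\sum_ti_t\ge s$. If such a set lies inside $I$, then
$$g_v(B)\ge s/Q-\pi(A). \tag{4}$$

Apply Lemma 5, and use its output as follows.

- Obtain $H_1$ by adding to $H$ the bundle $B$ of every member of $W(v)$.
- Obtain $\mathcal A'$ by adding to $\mathcal A$ the core $A\cup X$ for every block $X$ that occurs in $W(v)$.
- Obtain $\mathcal X'$ by adding to $\mathcal X$ the block $X\cup X'$ for every edge $\{(X,i),(X',i')\}$ of $\Gamma$.

To check sparsity, let $\bar w(u)$ be the sum of $w(y)$ over the elements whose roots contain $u$. By Cauchy–Schwarz and Lemma 5,
$$\|\bar w\|\le\sqrt{hk}\,\|w\|\le2h\sqrt k\,\Delta\sqrt n/\theta. \tag{5}$$
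The new lists and cores raise the degree of $u$ by at most $\deg_{\mathcal A}(u)+\bar w(u)$, and $\Gamma$ has bounded degree. So $H_1$ and $(\mathcal A',\mathcal X')$ are sparse, with constants that are known in advance.

Write $O'=O_{j-1}(\mathcal A',\mathcal X')$. The iteration ends by calling $\mathrm{Extend}_{j-1}$ on $H_1$ and $(\mathcal A',\mathcal X')$ with accuracy $c$. Its output $H_2$ replaces $H$ and satisfies
$$\Phi^*(H_2)\ge\Phi^*(H_1\cup O')-cn. \tag{6}$$

**Progress.** We claim that
$$\Phi^*(H\cup O)>\Phi^*(H)+\eta n\quad\Longrightarrow\quad\Phi^*(H_2)\ge\Phi^*(H)+cn. \tag{7}$$
This suffices. Since $\Phi^*\in[0,n]$, the hypothesis of (7) must fail in some iteration. The lists only grow, so the lemma follows.

To prove (7), let $x^*$ maximize $\Phi$ on $H\cup O$. Both $x$ and $x^*$ satisfy (2). By (1) and Lemma 3,
$$\sum_{v,B}x^*_{vB}\,(g_v(B)-z_v)\ge\eta n-cn\ge\eta n/2.$$
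Call $(v,B)$ *improving* if $x^*_{vB}>0$ and $g_v(B)\ge z_v+\eta/4$. Since $g_v(B)\le1$ and $z_v\ge0$, the improving pairs have total weight at least $\eta n/4$ under $x^*$.

An improving bundle is not listed in $H$, so it is listed in $O$. Fix a representation of it as a core $A$ and at most $j$ blocks $X_t$, and put
$$i_t=\lceil Q\pi(X_t)\rceil,\qquad s=\lfloor Qf_v(B)\rfloor-\sum_ti_t.$$
As $\pi(B)\le1$, each $(X_t,i_t)$ belongs to $Y$, and hence to $I$. Moreover,
$$s/Q-\pi(A)\ge g_v(B)-(j+1)/Q\ge z_v+\eta/8. \tag{8}$$
In particular, $0\le s\le Q$.

Call the pair *captured* if $v$ picked this $A$ and this $s$, which has probability at least $1/h$. The captured weight has mean at least $2\omega n$, and the agents contribute independent amounts in $[0,1]$. It is therefore at least $\omega n$ with probability $1-o(1)$.

Discard the captured pairs whose agent is neither rich nor covered. Their weight is at most $3\theta hn$. Also discard those with some $(X_t,i_t)\in E$. If we fix one item from the root of each element of $E$, every such bundle contains one of these items. By (2) and Cauchy–Schwarz, their weight is at most $2\sqrt{n|E|}$. By (3), weight at least $\omega n/2$ remains.

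We turn the remaining pairs into a vector $x'$ supported on $H_1\cup O'$.

**Case 1: the representation has fewer than $j$ blocks, or $v$ is covered.** We keep the weight on $B$. This bundle is listed in $O'$. Indeed, if it has $j$ blocks, then $\{(X_t,i_t)\}_t$ is a member of $\mathcal F_v$ inside $I\setminus E$. So either two of its blocks merge into a block of $\mathcal X'$, or one of them merges with $A$ into a core of $\mathcal A'$.

**Case 2: otherwise.** Then $v$ is rich. We spread the weight evenly over the bundles of the at least $\lambda\Delta$ members of $W(v)$ inside $I$. These are listed in $H_1$. By (4) and (8), each has utility at least $z_v+\eta/8$.

In Case 2 the core is unchanged, and each window member receives total weight at most $1/(\lambda\Delta)$. Hence $\ell(x')\le\ell(x^*)+\bar w/(\lambda\Delta)$ coordinatewise.

Let $m_v\le1$ be the total weight of $v$ in $x'$, and put $d_v=x'_v-m_vx_v$. Then $x+td$ is an allocation on $H_1\cup O'$ for every $t\in[0,1]$. From $g_v(x_v)\le z_v$, (2) and (5), we obtain
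$$\langle g,d\rangle\ge\eta\omega n/16,\qquad\|\ell(d)\|\le\Lambda\sqrt n.$$
With $t=\sigma\eta\omega/(16\Lambda^2)$, inequality (1) gives
$$\Phi^*(H_1\cup O')\ge\Phi(x)+3cn\ge\Phi^*(H)+2cn.$$
Together with (6), this proves (7). ∎

### 2.5 Proof of Theorem 1

Start with the lists $\{\emptyset\}$, the single core $\emptyset$, and all singletons as blocks. Then $O_k$ lists every bundle of size at most $k$. In a feasible allocation, larger bundles have total weight at most $n/k\le\varepsilon n/10$. Lemma 6, with $\eta=\varepsilon/10$ and $\zeta=\varepsilon/2$, therefore gives a sparse $H$ with
$$\Phi^*(H)\ge\mathrm{OPT}-2\varepsilon n/10.$$

Let $x$ be the allocation of Lemma 3 for $H$ with $\xi=\varepsilon/10$. Then $\mathrm{val}(x)\ge\Phi(x)\ge\mathrm{OPT}-3\varepsilon n/10$. For each overloaded item in turn, move the excess weight from bundles containing it to $\emptyset$. By (2), this makes $x$ feasible at a loss of at most $\varepsilon n/10$. Hence
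$$\mathrm{OPT}(H)\ge\mathrm{OPT}-4\varepsilon n/10,\qquad\mathrm{val}(x)\le\mathrm{OPT}+\varepsilon n/10.$$

For the original $x$ and each item $u$, define
$$\tau_u=\min\Big\{1,\ \sum_v\sum_{B\ni u}x_{vB}\,f_v(B)/|B|\Big\}.$$
Before truncation, these quantities sum to $\mathrm{val}(x)$. The truncation at $u$ removes at most $(\ell_u(x)-1)_+$. Thus $\sum_u\tau_u$ is within $4\varepsilon n/10$ of $\mathrm{OPT}$.

By Lemma 3, $\tau_u$ is the value of a test with root $\{u\}$. Apply Lemma 4 with $m=L=1$, rate $\varepsilon/2$ and $\eta=\varepsilon^2/8$. For large $n$, the expected error is at most $\varepsilon^2n/4$. So the error exceeds $\varepsilon n/2$ with probability at most $\varepsilon/2$. We output this estimate.

The total sampling rate and the total failure probability are at most $\varepsilon$. The lists have bounded length on every run. There are constantly many steps, and each enumerates only sets of items or sampled agents of constant size, so the running time is polynomial. ∎

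### 2.6 Proof of Theorem 2

Let $q$ be the reciprocal of a large integer, chosen in terms of $\varepsilon$. We first reduce both sides of the graph to $O_q(n^*)$ vertices.

Draw a $q^2$-sample $S_0$, and consider all online vertices in order of their names. A vertex with an unmatched neighbor at its turn *proposes* to the first such neighbor. It is matched to that neighbor if it belongs to $S_0$. This builds a maximal matching of the sample, of size $m\le n^*$. Let $V'$ be the set of proposers outside $S_0$. Membership in $V'$ is given by a rule.

If $m=0$, output $0$ and select no edges. Otherwise, put $N=m/q^6$ and map every offline vertex independently to a uniformly random one of $N$ items. Let $G'$ be the resulting graph between $V'$ and these items. Apply Theorem 1 to $G'$ with parameter $q^7$, and output its estimate, truncated to $[0,N]$. For every listed singleton adjacent to it, a vertex of $V'$ selects one corresponding original edge. Every matching of $G'$ lifts to a matching of the original graph.

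We may assume that $n^*$ exceeds any given constant depending on $q$, because otherwise the additive term $C$ covers both claims. Fix a maximum matching $M^*$.

**The size of $G'$.** With probability at least $1-q$, the sample $S_0$ contains at least $q^2n^*/2$ online vertices of $M^*$. Then $m\ge q^2n^*/4$, so $N\ge n^*/q^3$. Each proposer is matched with conditional probability $q^2$, so $\mathbb E|V'|\le n^*/q^2$. Thus $|V'|\le n^*/q^3\le N$ with probability at least $1-2q$, and Theorem 1 applies.

**The matching size of $G'$.** Each online vertex proposes at most once, so at most $n^*$ offline vertices receive proposals. Call an offline vertex *early* if it is matched to one of its first $1/q$ proposers. The expected number of early vertices is at most $q^2\cdot n^*/q=qn^*$.

Keep the edges of $M^*$ whose online endpoint is in $V'$. Discard those whose online endpoint is in $S_0$, which costs $q^2n^*$ in expectation. For any other edge $uv\in M^*$, the vertex $v$ did not propose, so $u$ had already been matched. Unless $u$ is early, it has at least $1/q$ proposers in $V'$. These sets of proposers are disjoint, so at most $qn^*$ of them consist entirely of vertices covered by $M^*$. Match each remaining such $u$ to a proposer not covered by $M^*$.

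This gives a matching of $V'$ with expected loss at most $(2q+q^2)n^*$. When $N\ge n^*/q^3$, collisions under the random map cost at most another $(n^*)^2/N\le q^3n^*$ in expectation. By Markov's inequality, the matching size of $G'$ lies in $[(1-\sqrt q)n^*,n^*]$ with probability $1-O(\sqrt q)$.

**Conclusion.** Both errors in Theorem 1 are at most $q^7N\le qn^*$. By Markov's inequality, its sample contains at most $qn^*$ vertices of $V'$ with probability $1-O(q)$. Removing these vertices loses at most $qn^*$ further edges. The union of the two samples has rate at most $q^2+q^7$. Taking $q$ small enough proves the theorem. ∎

We now return to the prediction model of [9, 8], with $n$ true and $n$ predicted online vertices.

**Corollary 7.** *From a prefix of $o(n)$ arrivals, the following can be estimated with probability $1-o(1)$.*

1. *The ratio between the number of matches made by Mimic and $n^*$, within $o(1)$, on instances where $n^*$ is at least a given function of $n$ that tends to infinity.*
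2. *The minimum cost of a bijection between true and predicted online vertices, within $o(n)$, for any given cost in $[0,1]$ between types.*

*Proof.* Join each online vertex of type $t$ to the offline vertices that the predicted matching assigns to type $t$. Mimic finds a maximum matching of this graph, so part 1 follows by applying Theorem 2 to it and to the input graph. For part 2, apply Theorem 1 with the predicted vertices as items and with one minus the cost as the edge weight. In both cases, let $\varepsilon$ tend to zero slowly enough. ∎

If distinct types have cost $1$ and equal types have cost $0$, the quantity in part 2 is $L_1(c^*,\hat c)/2$.

### 2.7 The Integral Optimum

For bipartite matching, the fractional and integral optima agree. For general valuations, the fractional benchmark in Theorem 1 cannot be replaced by the integral one.

**Proposition 8.** *There is an $\varepsilon_0>0$ such that no algorithm estimates the integral optimum within $\varepsilon_0n$, with probability $2/3$, from an $\varepsilon_0$-sample of every large instance.*

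*Proof.* There are a constant $a>0$ and infinitely many $s$ for which a $12$-regular graph on $s$ vertices with girth at least $a\log s$ exists [11]. Its $6s$ edges are the agents. Each edge $e=\{i,j\}$ carries an equation $z_i+z_j=b_e$ over $\mathbb F_2$.

Create an item $(i,e,e')$ for each ordered pair of distinct edges at each vertex $i$, so that $n=132s$. Agent $e$ has value $1$ for two bundles, one for each solution of its equation, and value $0$ for all others. At an endpoint $i$, the bundle takes all items $(i,e,\cdot)$ if $z_i=0$ and all items $(i,\cdot,e)$ if $z_i=1$. Bundles of two agents intersect exactly when they disagree on a variable. Hence the integral optimum is the largest number of simultaneously satisfiable equations.

If the bits $b_e$ come from a uniformly random assignment $z$, the optimum is $6s$. If they are independent and uniform, Hoeffding's inequality shows that the optimum exceeds $4.5s$ with probability at most $2^se^{-3s/4}=o(1)$.

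The expected number of cycles in the sample is at most $\sum_{l\ge a\log s}s(12\varepsilon_0)^l$, which is $o(1)$ for small $\varepsilon_0$. On a forest, the bits are independent and uniform in both cases. The two distributions of samples therefore have total variation distance $o(1)$, while the optima differ by at least $n/88$ with probability $1-o(1)$. ∎

## 3 Conclusions

A vanishing prefix of a random arrival sequence determines the optimal fractional welfare up to $o(n)$, whatever the valuations are. For any fixed accuracy, a short prefix also tells each later agent which constant number of bundles to keep. In bipartite matching, an online algorithm can therefore know its benchmark almost from the start.

Our bounds are qualitative. In Lemma 6, the number of iterations at each level depends on the window sizes at the level above, so $C$ grows extremely fast with $1/\varepsilon$. The main open question is the true prefix length. In particular, do $O(n/\log n)$ arrivals suffice for matching at fixed accuracy, as they do for the $L_1$-distance? It also remains to determine the shortest possible lists, and whether Theorem 1 holds when there are many more agents than items.

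## References

1. S. Agrawal, Z. Wang, Y. Ye. A dynamic near-optimal algorithm for online linear programming. *Operations Research*, 2014.
2. S. Ahmadian, E. Cohen, M. Roghani. Stochastic matching via local sparsification. arXiv:2605.14195, 2026.
3. S. Assadi, S. Behnezhad. Beating two-thirds for random-order streaming matching. *ICALP*, 2021.
4. S. Assadi, S. Khanna, Y. Li. The stochastic matching problem with (very) few queries. *EC*, 2016.
5. J. Balogh, R. Morris, W. Samotij. Independent sets in hypergraphs. *Journal of the AMS*, 2015.
6. A. Bernstein. Improved bounds for matching in random-order streams. *ICALP*, 2020.
7. S. Bhattacharya, P. Kiss, T. Saranurak. Dynamic $(1+\epsilon)$-approximate matching size in truly sublinear update time. *FOCS*, 2023.
8. K. Burathep, T. Erlebach, W. K. Moses Jr. Learning-augmented online bipartite matching in the random arrival order model. *SOFSEM*, 2026. arXiv:2511.23388.
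9. D. Choo, T. Gouleakis, C. K. Ling, A. Bhattacharyya. Online bipartite matching with imperfect advice. *ICML*, 2024.
10. N. R. Devanur, T. P. Hayes. The adwords problem: online keyword matching with budgeted bidders under random permutations. *EC*, 2009.
11. P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 1963.
12. A. Farhadi, M. Hajiaghayi, M. Mahdavi. Maximum-weight matching in random-order streams: a one-pass $(1-\epsilon)$-approximation. arXiv:2611.17248, 2026.
13. M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 1956.
14. I. J. Good, G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 1956.
15. J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 2018.
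16. M. Kapralov, S. Mitrović, A. Norouzi-Fard, J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. *SODA*, 2020.
17. D. J. Kleitman, K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 1982.
18. N. Korula, M. Pál. Algorithms for secretary problems on graphs and hypergraphs. *ICALP*, 2009.
19. V. H. Manshadi, S. Oveis Gharan, A. Saberi. Online stochastic matching: online actions based on offline statistics. *Mathematics of Operations Research*, 2012.
20. M. Monemizadeh, S. Muthukrishnan, P. Peng, C. Sohler. Testable bounded degree graph properties are random order streamable. *ICALP*, 2017.
21. H. N. Nguyen, K. Onak. Constant-time approximation algorithms via local improvements. *FOCS*, 2008.
22. A. Orlitsky, A. T. Suresh, Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.
23. D. Saxton, A. Thomason. Hypergraph containers. *Inventiones Mathematicae*, 2015.
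24. G. Valiant, P. Valiant. Estimating the unseen: improved estimators for entropy and other properties. *Journal of the ACM*, 2017.

## A Notation

- $U$, $V$, $f_v$: items, agents and valuations.
- $\mathrm{OPT}$, $n^*$: optimum of the configuration LP and maximum matching size.
- $k$, $\sigma$: bound on the bundle size and penalty parameter.
- $\ell_u$, $\pi_u$, $g_v$, $z_v$: load, price, utility and best listed utility.
- $H$, $\Phi^*(H)$: a list rule and the best penalized value on its lists.
- $Y$, $I$, $Z$: ground set of Lemma 5, its hidden subset, and the known set that retains most of $I$.
- $W(v)$, $\Delta$, $\Gamma$: window, bound on its size, and graph of pairs used by sampled windows.
- $\mathcal A$, $\mathcal X$, $O_j$: cores, blocks, and bundles made of one core and at most $j$ blocks.
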